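# The Number of Wells Needed for Minimum-Phase Control of Reservoirs with Unknown Permeability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Induced seismicity can be mitigated by using wells to regulate regional averages of pressure and seismicity rate. Whether tracking keeps the well rates bounded depends on the plant being minimum phase. This paper determines how many wells guarantee that property when the permeability is unknown, for pressure outputs and linearized seismicity outputs. In one dimension, with interval regions and wells and unweighted averages, one well per region suffices for every permeability. In dimension $d=2,3$, with at least two separated interior regions, the least number of wells that works for all permeabilities of contrast $K$ has exact order $K^{d/2}$. Here the wells are balls filling at most a fixed fraction of each region, and they share the commands through a fixed matrix of bounded norm. Without a contrast bound, and for any finite set of wells leaving two regions partly uncovered, a smooth permeability creates any prescribed finite set of unstable zeros, however the wells are operated. This yields reservoirs in which every bounded well schedule obeys a lower bound on the nonlinear seismicity rate.

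## 1 Introduction

A controller for a partial differential equation regulates finitely many outputs, while infinitely many states evolve behind them. If the motion compatible with zero tracking error is unstable, the outputs can look perfect while the inputs grow exponentially. Plants without this defect are called minimum phase.

The distinction matters for induced seismicity, where the inputs are fluid rates and the rock is poorly known. Gutiérrez-Oribio and Stefanou [1], extending [2], couple a diffusion equation to a point-wise equation for the seismicity rate (SR). Their super-twisting controller tracks regional averages without using the permeability field, and it requires only one well in each region. The theorem is conditional: [1, Assumption 1] postulates that the closed-loop well rates and the accumulated net flux are bounded. We ask how many wells are needed for the plant to be minimum phase for all the permeabilities that such a controller is meant to tolerate.

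Tracking results for infinite-dimensional plants commonly take stable internal dynamics as a hypothesis [3,4]. For the heat equation, Reis and Selig [5] proved it for one collocated boundary input and output. A well and its surrounding region are not collocated. For lumped single-channel systems, positive zeros are excluded in collinear structures [6], and graph conditions for stable and unstable zeros are given in [7]. Crossed flow paths produce an unstable zero in the quadruple-tank process [8]. To our knowledge, no earlier result relates the zeros of a diffusion plant to the number of actuators and the contrast of an unknown medium.

In this work, we show that the answer depends on the dimension. Under the geometric conditions of Section 3, one well per region is enough on a line, whereas a fixed allocation needs order $K^{d/2}$ wells for $d=2,3$. The obstruction comes from tight blocks lying between the wells. Their scaling is that of double porosity [9], although we assume no regularity of the well pattern. We also use the idea that high-contrast media can imitate networks, developed in [10].

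Section 2 formulates the problem and Section 3 states the results. Section 4 gives two consequences for reservoir operation and discusses limitations. Section 5 concludes, and the main proofs are in the appendices.

**Notation.** We write $\chi_E$ and $|E|$ for the indicator and measure of a set, $\|\cdot\|_p$ for the $L^p$ norm, and $\mathbf 1$ for a vector of ones. Unmarked integrals are over the reservoir. The constant $C$ may change between lines.

## 2 Problem Statement

Let $V\subset\mathbb R^d$, $d\in\{1,2,3\}$, be a bounded connected Lipschitz domain. We consider the model of [1],

$$
u_t=-Au+\sum_{j=1}^n\mathcal B_jQ_j(t),\qquad
R_t=R\{s\gamma_1(x)u_t-\gamma_2(R-R^*)\}. \tag{1}
$$

Here $u$ is the pressure change, $R$ is the SR, and $s\in\{-1,1\}$. The operator $A=-\nabla\cdot(\kappa\nabla\,\cdot)$ has no-flux boundary conditions and energy $\mathcal E(v)=\int\kappa\nabla v\cdot\nabla\bar v$. We call $\kappa$ the permeability, having absorbed viscosity and compressibility into $\kappa$ and $Q$. Well $j$ occupies an open set $V_j^*$, and $\mathcal B_j=\chi_{V_j^*}/|V_j^*|$. The state $u=0$, $R=R^*$ is called *rest*.

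Let $\langle\cdot\rangle_i$ denote the mean over a region $E_i$, $i=1,\dots,m$. The output is $y_i=\langle u\rangle_i$ in a pressure region and $y_i=\langle R\rangle_i$ in an SR region. Define

$$
z_i=\int c_iu,\qquad
c_i=\frac{\chi_{E_i}}{|E_i|}\ \text{(pressure)},\qquad
c_i=\frac{\gamma_1\chi_{E_i}}{\int_{E_i}\gamma_1}\ \text{(SR)}.
$$

In a pressure region, $z_i=y_i$. In an SR region, put $\rho_i=y_i/R^*-1$. Integrating the equation for $\ln R$ from rest gives

$$
s\langle\gamma_1\rangle_i\,z_i(t)=\langle\ln(R/R^*)\rangle_i+\gamma_2R^*\int_0^t\rho_i . \tag{2}
$$

The logarithmic term equals $\rho_i$ to first order. Thus, in the linearized model, holding the SR at its background value means holding $z_i=0$.

**Assumption 1.** The coefficient $\kappa$ is measurable and symmetric, with $\kappa_-I\le\kappa\le\kappa_+I$ for positive constants $\kappa_\pm$. It has *contrast at most $K$* if one can take $\kappa_+/\kappa_-\le K$. The function $\gamma_1$ lies between positive constants, and $\gamma_2,R^*$ are positive constants.

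**Assumption 2.** The regions are pairwise disjoint Lipschitz domains in $V$, and each well lies in one of them.

**Assumption 3.** The rates are $Q=Mq$, where $q(t)\in\mathbb R^m$ is the command and $M\in\mathbb R^{n\times m}$ is a constant *allocation*. The profiles $b_k=\sum_jM_{jk}\mathcal B_j$ satisfy $\int_{E_i}b_k=\delta_{ik}$. The *cost* of $M$ is $\max_k\sum_j|M_{jk}|$.

**Remark 1.** The Groningen model of [1] also has constant $\gamma_2$ and $R^*$. Up to column scaling, the allocation $B_0^+$ of [1] divides each command equally among the wells of its region, and has cost one. The demand-constrained allocation of [1] satisfies the same normalization but may have negative entries. With one well per region, $M=I$.

For $\operatorname{Re}\lambda\ge0$, define

$$
H_{ik}(\lambda)=\int c_i(\lambda+A)^{-1}\big(b_k-|V|^{-1}\big),\qquad
P(\lambda)=\begin{bmatrix}H(\lambda)&\mathbf 1\\ \mathbf 1^\top&-|V|\lambda\end{bmatrix},
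$$

where the inverse acts on mean-zero functions. We call $\lambda$ a *zero* if $\det P(\lambda)=0$. The plant is *minimum phase* if it has no zero with $\operatorname{Re}\lambda\ge0$.

For $\lambda\ne0$, we have $\det P=-|V|\lambda\det G$, where $G_{ik}=\int c_i(\lambda+A)^{-1}b_k$ is the transfer matrix from $q$ to $z$. Right and left null vectors of $P$ show that $\lambda$ is a zero exactly when either of the following problems is solvable:

$$
(\lambda+A)u=\sum_kq_kb_k,\qquad \int c_iu=0\ \ \forall i,\qquad q\ne0, \tag{3}
$$

$$
(\lambda+A)v=\sum_i\eta_ic_i,\qquad \int b_kv=0\ \ \forall k,\qquad \eta\ne0. \tag{4}
$$

The objective is to choose the wells and $M$, without knowing $\kappa$, so that the plant is minimum phase.

## 3 Minimum-Phase Well Design

We first record the classical meaning of the zeros in this setting.

**Proposition 1.** *Let the reservoir start from rest, under Assumptions 1–3.*

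*(a) Suppose the plant is minimum phase and $[\int c_ib_k]$ is invertible, the latter being automatic if $M\ge0$. Then every locally bounded command satisfies*

$$
\sup_{t\le T}\Big(\|Q(t)\|+\Big|\int_0^t\sum_jQ_j\Big|\Big)\le C\sup_{t\le T}\big(\|z(t)\|+\|\dot z(t)\|\big),
$$

*with $C$ independent of $T$ and of the command.*

*(b) If (4) holds with $\operatorname{Re}\lambda>0$, every bounded command gives $\int_0^\infty e^{-\lambda t}\eta^\top z\,dt=0$.*

*Proof.* (a) Let $u_V$ be the mean of $u$ over $V$, and put $\xi=u_V+\dot u_V$. The map $(q,\xi)\mapsto(z+\dot z,\ \mathbf 1^\top q-|V|\dot u_V)$ is a constant matrix plus a convolution. The matrix has determinant $-|V|\det[\int c_ib_k]$. The kernel is integrable, by eigenfunction expansion and Cauchy–Schwarz. The symbol has determinant $(1+\lambda)^{m-1}\det P(\lambda)$.

By the Paley–Wiener theorem [11, Ch. 2, Thm. 4.1], such an operator has a causal inverse of the same form if its symbol is nonsingular on $\operatorname{Re}\lambda\ge0$. Along solutions, the second component of the map vanishes. This bounds $q$ and $\xi$, and hence $|V|u_V=\int_0^t\sum_jQ_j$.

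(b) Equations (1) and (4) give

$$
\frac{d}{dt}\int vu=\lambda\int vu-\eta^\top z. \tag{5}
$$

Multiply by $e^{-\lambda t}$ and integrate, noting that $\|u\|_2$ grows at most linearly. ∎

The quantities bounded in (a) are those postulated to be bounded in [1].

**Theorem 1.** *Let $d=1$, under Assumptions 1–3. Suppose each region contains exactly one well, the wells are intervals, and each $c_i$ is constant on $E_i$. Then the plant is minimum phase for every permeability, every $m$, and all positions and sizes of the wells.*

*Proof.* See Appendix A. ∎

For $d\ge2$, fix $\omega\in(0,1)$ and $\Gamma\ge1$. A *design* consists of disjoint ball-shaped wells, filling at most the fraction $\omega$ of each region, and an allocation of cost at most $\Gamma$. Positions and radii are otherwise arbitrary. Let $N(K)$ be the least number of wells in a design that is minimum phase for every permeability of contrast at most $K$.

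**Theorem 2.** *Let $d\in\{2,3\}$ and $m\ge2$, under Assumptions 1–3. Suppose the closures of the regions are pairwise disjoint and contained in $V$. There is a constant $C$, depending only on $V$, the regions, the $c_i$, $\omega$ and $\Gamma$, such that*

$$
C^{-1}K^{d/2}\le N(K)\le CK^{d/2}\qquad\text{for all }K\ge1.
$$

*More precisely, there are constants $\varepsilon_0,C_0>0$ with the same dependence such that:*

*(a) The regular grid design of spacing $h$ in Appendix B.1, which has cost one, is minimum phase for every contrast $K\le\varepsilon_0h^{-2}$.*

*(b) For every design with $n$ wells and every $\lambda>0$, some scalar $\kappa\in C^\infty(\overline V)$ of contrast at most $C_0n^{2/d}$ makes $\lambda$ a zero.*

*Proof.* See Appendix B. ∎

If the contrast is unrestricted, operating all the wells independently does not remove the obstruction.

**Theorem 3.** *Let $d\in\{2,3\}$ and $m\ge2$. Consider any finite set of wells that leaves a subset of positive measure uncovered in each of $E_1$ and $E_2$. For every finite nonempty set $\Lambda\subset\{\operatorname{Re}\lambda\ge0\}$, there is a positive scalar $\kappa\in C^\infty(\overline V)$ such that, for each $\lambda\in\Lambda$, the mean-zero solution of*

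$$
(\lambda+A)v=c_1-c_2
$$

*has zero mean on every well. In particular, all points of $\Lambda$ are zeros for every allocation.*

*Proof.* See Appendix C. ∎

Information about the rock inside the regions can replace a large number of wells.

**Theorem 4.** *Let $d\in\{2,3\}$, under Assumptions 1–3. Suppose the regions are balls with disjoint closures in $V$, each containing one well that is a smaller concentric ball. Suppose that, on each $E_i$, the weight $c_i$ is constant and $\kappa$ is scalar and radial. Then the plant is minimum phase, whatever the permeability outside the regions.*

*Proof.* See Appendix D. ∎

## 4 Consequences for Reservoir Operation

### 4.1 Scenario 1: A homogeneous reservoir

One well per region can fail even for $\kappa=1$ and rectangular regions. Take $V=(-6,6)\times(-1,1)$ and two pressure regions with

$$
E_1=(-6,3)\times(0,1),\quad V_1^*=(\tfrac74,\tfrac94)\times(\tfrac14,\tfrac34),\quad E_2=-E_1,\quad V_2^*=-V_1^*.
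$$

This layout satisfies the geometric hypothesis [1, Assumption 4]. Put $c=c_1-c_2$ and $b=b_1-b_2$. By central symmetry, $\frac12\int c(\lambda+A)^{-1}b$ is an eigenvalue of $G(\lambda)$. It is positive for large $\lambda$.

At $\lambda=0$, the modes independent of $x_2$ contribute $\frac12\int_{-6}^6I_cI_b$ to $\int cA^{-1}b$, where $I_f(t)=\int_{\{x_1<t\}}f$. We have $I_c=1/3$ on the support of $I_b$, and $\int_{-6}^6I_b=-4$. This contribution is therefore $-2/3$. The other modes contribute at most

$$
\frac4{\pi^2}\|c\|_2\|b\|_2=\frac{16}{3\pi^2}<\frac23 .
$$

Hence there is a zero $\lambda>0$ with $\eta=(1,-1)$. By Proposition 1(b), no bounded schedule starting from rest keeps $y_1\ge y_2$ at all times, unless $y_1\equiv y_2$.

### 4.2 Scenario 2: Depletion at background seismicity

The simulations in [1], where $s=-1$, regulate the pressure in some regions while holding the SR at background in another. The next result concerns the full nonlinear model.

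**Corollary 1.** *In the setting of Theorem 3, let $E_1$ be a pressure region and $E_2$ an SR region. For every $\lambda>0$, there is a smooth permeability for which every bounded $Q$, applied from rest, satisfies*

$$
\int_0^\infty e^{-\lambda t}\Big(\frac{y_2}{R^*}-1\Big)dt\ \ge\ \frac{\lambda\langle\gamma_1\rangle_2}{\lambda+\gamma_2R^*}\int_0^\infty e^{-\lambda t}\,s\,y_1\,dt .
$$

*Proof.* Take $\Lambda=\{\lambda\}$. Identity (5) then holds for every $Q$, so $y_1$ and $z_2$ have the same Laplace transform at $\lambda$. Since $\ln x\le x-1$, equation (2) gives $s\langle\gamma_1\rangle_2z_2\le\rho_2+\gamma_2R^*\int_0^t\rho_2$. Take Laplace transforms, applying Tonelli's theorem to $1+\rho_2\ge0$. ∎

For $s=-1$, keeping $E_1$ depleted therefore forces the SR in $E_2$ above background at some time, under any controller with bounded rates.

If both regions are pressure regions, take $\Lambda=\{0\}$ instead. Bounded rates keep $u-u_V$ bounded in $L^2$, so (5) bounds $\int_0^T(y_1-y_2)\,dt$ uniformly in $T$. The two pressures then cannot converge to different set-points from any initial state.

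### 4.3 Comparison and limitations

These results do not contradict the conditional theorems of [1]. They show that the boundedness hypothesis there restricts the geometry and the geology. They are worst-case statements and make no claim about the Groningen field.

The positive results treat SR outputs only to first order, and we do not prove stability of the nonlinear closed loop. Theorem 2(a) uses well radii proportional to the spacing. Theorem 2(b) concerns fixed allocations of bounded cost, and its constant is not explicit. Theorem 3 covers all controllers but does not estimate the contrast. We do not know whether order $K^{d/2}$ remains necessary for allocations adapted to an identified permeability.

## 5 Conclusions

Under the stated geometric conditions, one well per region makes a one-dimensional reservoir minimum phase for every permeability. In two and three dimensions, a fixed design of bounded cost needs order $K$ and $K^{3/2}$ wells, respectively, and a regular grid attains these orders. One well per region is again enough for concentric balls with radial permeability inside them. Adaptive allocations and the nonlinear zero dynamics of the SR remain to be studied.

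## Appendix A Proof of Theorem 1

We exclude zeros on the imaginary axis and then deform the wells into the regions. Since $G$ is analytic, this will exclude all unstable zeros.

### A.1 A sign property of one region

Let $v$ solve (4) with $\operatorname{Re}\lambda=0$ and $\lambda\ne0$. Put

$$
p=\lambda^{-1}\sum_i\eta_ic_i,\qquad F=-\kappa v'/\lambda,\qquad T=\operatorname{Re}(v\bar F),\qquad g=|v-p|^2-|p|^2 .
$$

The function $p$ is constant on each region and zero elsewhere. Direct calculation gives

$$
F'=p-v,\qquad 2T'=-g-|v|^2 . \tag{6}
$$

**Claim.** *If a region $E=(a,b)$ satisfies $T(a)\le0\le T(b)$, then both $v$ and the source vanish on $E$.*

Let $W=(\alpha,\beta)\subseteq E$ be its well. On $E$ we have $(\kappa g')'=2\kappa|v'|^2\ge0$, so $I=\{x\in E:g(x)<0\}$ is an interval. By (6), $T$ can increase only in $I$.

On $W$, define $D(x)=|F(x)|^2-|F(\alpha)+p(x-\alpha)|^2$. Since $\int_Wv=0$, we have $F(\beta)=F(\alpha)+p|W|$. Thus $D=0$ and $D'=-2T$ at both ends of $W$. Moreover $F''=\lambda F/\kappa$, so $D''=2g$. Integration yields

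$$
T(\alpha)-T(\beta)=\int_Wg=\int_W|v|^2,\qquad |W|\,T(\beta)=-\int_W(x-\alpha)g . \tag{7}
$$

Suppose $v\not\equiv0$ on $W$. Then $T(\alpha)>0$ or $T(\beta)<0$. Reflection exchanges these cases, so assume $T(\alpha)>0$. As $T(a)\le0$, the interval $I$ meets $(a,\alpha)$. Hence there is $x_0\in[\alpha,\beta]$ with $g<0$ on $(\alpha,x_0)$ and $g\ge0$ on $(x_0,\beta)$. Therefore

$$
\int_W(x-\alpha)g=\int_W(x-x_0)g+(x_0-\alpha)\int_Wg>0 .
$$

By (7), $T(\beta)<0\le T(b)$, so $I$ also meets $(\beta,b)$. Then $I\supset W$, contradicting $\int_Wg>0$.

Thus $v=0$ on $W$, which forces $F=p=0$ there. Uniqueness for the ordinary differential equation proves the claim.

The claim also holds for $\lambda=0$, taking $v$ real, $F=-\kappa v'$ and $T=vF$. Now $F$ is affine on $E$. After replacing $v$ by $-v$, we may assume it is nondecreasing. Then $v$ attains its minimum at an endpoint, say $a$. If $v\not\equiv0$ on $W$, it takes both signs. So $v(a)<0$ and $v$ increases somewhere, which gives $F(a)<0$ and the contradiction $T(a)>0$. Hence $v=0$ on $W$, and the claim follows as before.

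### A.2 Exclusion of unstable zeros

In both cases, $T$ vanishes at the ends of $V$ and is nonincreasing outside the regions. By the claim, if $T\le0$ at the left end of a region, then either $T<0$ at its right end, or $\eta_i=0$ and $T$ vanishes on the region. Moving from left to right, $T$ is negative after the first region with $\eta_i\ne0$, and at every later endpoint. This contradicts the boundary condition. So there are no imaginary zeros.

Now enlarge each well continuously until it equals its region. As $|\lambda|\to\infty$ in the closed right half-plane, $\lambda(\lambda+A)^{-1}c_i\to c_i$ in $L^2$. Thus $\lambda G\to\operatorname{diag}(|E_i|^{-1})$, uniformly along the deformation. By the argument principle, the number of zeros of $\det P$ in $\operatorname{Re}\lambda>0$ is constant.

At the end $b_i=c_i$, and (4) gives $\lambda\|v\|_2^2+\mathcal E(v)=0$. This is impossible for $\operatorname{Re}\lambda>0$. ∎

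## Appendix B Proof of Theorem 2

Part (a) is an energy estimate. For part (b), we place tight blocks between the wells, divide the reservoir into compartments, and reverse the sign of $\det G$.

We use the following continuity property. If permeabilities converge almost everywhere with common bounds, the solutions of $(\lambda+A)v=f$ converge in $L^2$ (with $f$ and $v$ of mean zero if $\lambda=0$). This follows from weak compactness in $H^1$ and uniqueness.

### B.1 Sufficiency of a grid

Fix $r\le1/4$ such that a ball of radius $r$ has volume at most $\omega$. In each cell of the grid $h\mathbb Z^d$ contained in $E_i$, place a concentric well of radius $rh$. Divide command $i$ among these wells in proportion to the integrals of $c_i$ over their cells.

For small $h$, we have $n\le|V|h^{-d}$, $\|b_i\|_\infty\le C$, and

$$
\Big|\int(b_i-c_i)v\Big|\le Ch\|\nabla v\|_2,\qquad v\in H^1(V). \tag{8}
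$$

To prove (8), subtract the mean of $v$ and apply Poincaré's inequality in each cell. The rest of $E_i$ is a boundary layer of width $O(h)$, over which $|v|$ has integral at most $Ch\|v\|_{W^{1,1}(E_i)}$. Normalizing the weights introduces a factor $1+O(h)$.

Rescale so that $I\le\kappa\le KI$, and suppose (4) holds with $\|\eta\|=1$. Put $c=\sum\eta_ic_i$, $b=\sum\eta_ib_i$, and $e^2=|\lambda|\|v\|_2^2+\mathcal E(v)$. Since $\operatorname{Re}\lambda\ge0$,

$$
e^2\le\sqrt2\,\Big|\int c\bar v\Big|=\sqrt2\,\Big|\int(c-b)\bar v\Big|\le Che .
$$

Fix a small $\sigma>0$ and $\varphi_i\in C_c^\infty(E_i)$ with $\|\varphi_i-c_i\|_2\le\sigma$. Testing (4) with $\sum\eta_i\varphi_i$ gives $1\le C_\sigma e\,(|\lambda|+K)^{1/2}$. Hence

$$
1\le C_\sigma h^2(|\lambda|+K). \tag{9}
$$

For $t\ge0$ and $\lambda\ne0$, we have $|t/(\lambda+t)|\le\min\{1,(t/|\lambda|)^{1/2}\}$. The spectral theorem therefore gives

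$$
\|c-\lambda v\|_2=\|A(\lambda+A)^{-1}c\|_2\le\sigma+C_\sigma(K/|\lambda|)^{1/2}.
$$

On the other hand,

$$
\int(c-\lambda v)\bar b=\sum_i|\eta_i|^2\int c_ib_i\ge\min_i\inf_{E_i}c_i>0 .
$$

Choose $\sigma$ small and then $Kh^2$ small. By (9), $\lambda\neq0$ and $K/|\lambda|$ is small, so the last two estimates are incompatible. This proves (a) and the upper bound on $N(K)$.

### B.2 Construction of compartments

**Lemma 1.** *Let $d\ge2$, and let $F_1,\dots,F_N$ be finite unions of closed cubes in $V$, all the cubes being disjoint. There are a diffeomorphism $\Psi$ of $V$, equal to the identity near $\partial V$, a point $x_0$, and radii $r_1<\dots<r_{N-1}$ with the following property. For every small $\tau>0$, the barriers*

$$
S_k=\Psi(\{r_k<|x-x_0|<r_k+\tau\})
$$

*separate $V$ into connected Lipschitz compartments $D_k\supset F_k$, with $S_k$ lying between $D_k$ and $D_{k+1}$.*

*Proof.* Concentric spheres in a small ball divide $V$ into $N$ connected pieces. For $d\ge2$, compactly supported diffeomorphisms act transitively on ordered finite sets of distinct points [12]. We can thus deform the pieces so that the $k$th contains the centres of the cubes of $F_k$.

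Next, apply the flows of cut-off radial vector fields, supported in disjoint neighbourhoods of the cubes. They expand small neighbourhoods of the centres until these contain the cubes. By compactness, the spheres can then be thickened without meeting the cubes. ∎

### B.3 Choice of blocks and compartments

Multiplying $\kappa$ by a constant rescales the zeros, so take $\lambda=1$. If (b) fails, there is a sequence of designs and numbers $K$ with $Kn^{-2/d}\to\infty$, such that $\det G(1)\ne0$ for every smooth scalar $\kappa$ of contrast at most $K$. Limits below are taken along this sequence.

Choose $h$ with $nh^d\to0$ and $Kh^2\to\infty$. Set $\kappa_\pm=hK^{\pm1/2}$. Then

$$
\kappa_+/\kappa_-=K,\qquad \kappa_+\to\infty,\qquad \kappa_-/h^2\to0. \tag{10}
$$

If $r_j$ are the radii of the wells in $E_1$, Minkowski's inequality gives

$$
\Big(\sum_j(r_j+\sqrt d\,h)^d\Big)^{1/d}\le\Big(\sum_jr_j^d\Big)^{1/d}+\sqrt d\,hn^{1/d}.
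$$

Thus the cells of $h\mathbb Z^d$ in $E_1$ that meet no well have total volume at least $(1-\omega)|E_1|-o(1)$. Discard those meeting a fixed ball in $E_1$ of volume less than $(1-\omega)|E_1|$. In each remaining cell, call the concentric ball of radius $h/4$ a *block*.

Let $Z$ be the union of the blocks, and let $X=\bigcup_i\overline{E_i}$. Along a subsequence, we have weak-* limits

$$
\chi_Z\rightharpoonup\zeta\ \text{ in }L^\infty,\qquad b_i\rightharpoonup\beta_i,\quad\sum_i|b_i|\rightharpoonup\mu\ \text{ as measures on }X .
$$

The last two use the cost bound. We have $\beta_i(\overline{E_k})=\delta_{ik}$ and $0\le\zeta\le\frac12$, and $\zeta$ is not constant on $E_1$.

Put $t_i=\int(1-\zeta)c_i$, and let $\alpha_i$ be the probability measure with density $(1-\zeta)c_i/t_i$. Removing all the blocks changes $\alpha_1$, and hence changes the span of the $\alpha_i-\alpha_m$. By using all the blocks or none, we may therefore assume

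$$
\operatorname{span}\{\alpha_i-\alpha_m\}_{i<m}\ne\operatorname{span}\{\beta_i-\beta_m\}_{i<m}. \tag{11}
$$

For $\psi_k=\chi_{\overline{E_k}}\in C(X)$, $k<m$, the matrices $[\int\psi_k\,d(\alpha_i-\alpha_m)]$ and $[\int\psi_k\,d(\beta_i-\beta_m)]$ both equal the identity. By (11), some continuous function is annihilated by all the $\beta_i-\beta_m$ but not by some $\alpha_k-\alpha_m$. Adding a suitable multiple of it to that $\psi_k$ makes the first determinant negative, while the second remains one.

Set $\theta_k=1/m+\varepsilon\psi_k$ for $k<m$ and $\theta_m=1-\sum_{k<m}\theta_k$, with $\varepsilon>0$ so small that all are nonnegative. Every $\alpha_i$ and $\beta_i$ has total mass one, so row and column operations give

$$
\det\Big[\int\theta_k\,d\alpha_i\Big]<0<\det\Big[\int\theta_k\,d\beta_i\Big]. \tag{12}
$$

We now replace the $\theta_k$ by sets. Cover $X$ by the cubes of a fine grid, independent of $h$, whose faces are $\mu$-null. Label the cubes independently, choosing label $k$ with probability equal to the value of $\theta_k$ at a selected point of $X$ in the cube. Let $Y_k$ be the union of the cubes labelled $k$.

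Each cube contributes a rank-one term to $[\beta_i(Y_k)]$. The determinant is therefore affine in the indicator vector of each label, and its expectation is the determinant of the expected matrix. As the mesh tends to zero, this converges to the positive number in (12). Meanwhile $\alpha_i(Y_k)\to\int\theta_k\,d\alpha_i$ in probability, since $\alpha_i$ has bounded density. The determinants are bounded, so some labelling satisfies

$$
\det[\alpha_i(Y_k)]<0<\det[\beta_i(Y_k)]. \tag{13}
$$

Fix it. Given $\delta>0$, shrink the cubes slightly to obtain sets $F_k\subset Y_k$ with

$$
|F_k|\ge|Y_k|/2,\qquad \mu(\partial F_k)=0,\qquad (\mu+dx)\Big(X\setminus\bigcup_kF_k\Big)\le\delta .
$$

Fix compartments $D_k\supset F_k$ by Lemma 1. Keep only the blocks whose cells lie in some $F_k$, and let $\Omega_k$ be $D_k$ with these blocks removed. Define $\kappa=\kappa_+$ on $\bigcup_k\Omega_k$, and $\kappa=\kappa_-$ on the blocks and barriers.

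### B.4 Uniform pressure in a compartment

The wells may be arbitrarily small, so we need a uniform estimate.

**Lemma 2.** *For fixed compartments, $v_i=(1+A)^{-1}c_i$ satisfies*

$$
\Big\|v_i-\frac1{|\Omega_k|}\int_{\Omega_k}c_i\Big\|_{L^\infty(\Omega_k)}\to0 .
$$

*Proof.* We combine Stampacchia's truncation method [13] with extension into holes [14]. Drop the index $k$. The maximum principle gives $0\le v_i\le\|c_i\|_\infty$. Let $v$ be either $v_i$ or $\|c_i\|_\infty-v_i$. Then $v\ge0$ and $Av=f$, with $v$ and $f$ uniformly bounded.

Let $L$ be the union of the blocks in $D$ and the barriers adjacent to $D$, and put $\Sigma=\partial\Omega\cap V$. Solve $-\kappa_-\Delta v^\circ=f$ in $L$, with $v^\circ=0$ on $\Sigma$ and $v^\circ=v$ on $\partial L\setminus\Sigma$. This solution is $C^1$ up to $\Sigma$. Let $g=\kappa_-\partial_nv^\circ$ there, with the normal pointing out of $L$.

On a block, comparison with a quadratic gives $|g|\le Ch$. On a barrier, $|v^\circ|$ is bounded by $C/\kappa_-$ times the torsion function plus $C$ times the harmonic measure of the far side. The barrier is fixed and smooth, so $|g|\le C$ there.

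Set $w=v$ in $\Omega$, $w=v-v^\circ$ in $L$, and $w=0$ elsewhere. For $t\ge0$, test both equations with $\varphi=(w-t)_+$ and subtract. This gives

$$
\kappa_+\int_\Omega|\nabla\varphi|^2\le\int_\Omega f\varphi-\int_\Sigma g\varphi\le C\|\varphi\|_{W^{1,1}(\Omega)}. \tag{14}
$$

The last step uses the trace inequality on a fixed collar of $\partial D\cap V$, and, for each block $B$,

$$
h\int_{\partial B}\varphi\le C\int_{2B\setminus B}(\varphi+h|\nabla\varphi|).
$$

These annuli are disjoint and lie in $\Omega$.

Let $t_0$ be a median of $v$ on $\Omega$, and take $t\ge t_0$. Extend $\varphi|_\Omega$ into each block so that the $L^1$ norm of its gradient there is at most $C$ times that on the annulus. By scaling, $C$ is independent of $h$. The extension vanishes on a set of measure at least $|D|/4$. The Sobolev–Poincaré inequality on $D$ gives

$$
\|\varphi\|_{L^{d/(d-1)}(\Omega)}\le C\|\nabla\varphi\|_{L^1(\Omega)} .
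$$

Put $a(t)=|\{v>t\}\cap\Omega|$ and $U(t)=\int_\Omega(v-t)_+$. By (14) and Cauchy–Schwarz, $\|\nabla\varphi\|_{L^1(\Omega)}\le Ca/\kappa_+$. Hölder's inequality then gives

$$
U\le C\kappa_+^{-1}a^{1+1/d},\qquad U'=-a .
$$

Hence $U(t_0)\le C/\kappa_+$, and $-(U^{1/(d+1)})'\ge C^{-1}\kappa_+^{d/(d+1)}$ while $U>0$. It follows that $v\le t_0+C/\kappa_+$ on $\Omega$. Using both choices of $v$, the oscillation of $v_i$ on $\Omega$ tends to zero.

To identify its mean, test $v_i+Av_i=c_i$ with $(1-\operatorname{dist}(x,\Omega)/(\sigma h))_+$, where $0<\sigma<1/4$. For small $h$, the gradient of this function is supported where $\kappa=\kappa_-$. Since $\mathcal E(v_i)\le\|c_i\|_2^2$,

$$
\Big|\int_\Omega(c_i-v_i)\Big|\le C\sigma+\frac{C\sqrt{\kappa_-}}{\sigma h}.
$$

Use (10), and then let $\sigma\to0$. ∎

### B.5 Change of sign

The wells avoid the blocks, and $G_{il}(1)=\int v_ib_l$. Lemma 2 controls $v_i$ on the parts of the wells in $\bigcup_kF_k$. The other parts have $|b_l|$-mass at most $\delta+o(1)$. Also, $\int_{\Omega_k}c_i=t_i\alpha_i(Y_k)+O(\delta)+o(1)$. Consequently,

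$$
G(1)=\operatorname{diag}(t_i)\,[\alpha_i(Y_k)]\,\operatorname{diag}(|\Omega_k|^{-1})\,[\beta_l(Y_k)]^\top+O(\delta)+o(1).
$$

Since $|Y_k|/4\le|\Omega_k|\le|V|$, the constant in $O(\delta)$ does not depend on the compartments. By (13), $\det G(1)<0$ if $\delta$ is small and we go far enough along the sequence.

Repeat the construction with each cube labelled by the region it meets. Both matrices in (13) are then the identity, and $\det G(1)>0$.

The two permeabilities take values in $[\kappa_-,\kappa_+]$. Smooth them without changing these bounds or the two signs. Some convex combination of them has $\det G(1)=0$, a contradiction. This proves (b), which gives $N(K)\ge(K/C_0)^{d/2}$. ∎

## Appendix C Proof of Theorem 3

Write $c=c_1-c_2$. We first realize a chain of well-mixed tanks by a permeability, and then tune its conductances.

### C.1 Realization of a chain

Let $P_1,\dots,P_N$ be a partition of $V$ into measurable sets of positive measure. For $g\in(0,\infty)^{N-1}$, with $g_0=g_N=0$, consider

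$$
\lambda|P_k|p_k+g_{k-1}(p_k-p_{k-1})+g_k(p_k-p_{k+1})=\int_{P_k}c,\qquad\sum_k|P_k|p_k=0. \tag{15}
$$

This system has a unique solution for $\operatorname{Re}\lambda\ge0$.

**Lemma 3.** *Let $g$ range over a compact subset of $(0,\infty)^{N-1}$. There are continuous families $g\mapsto\kappa_g$ of smooth positive scalar permeabilities for which the mean-zero solution of $(\lambda+A)v=c$ is arbitrarily close in $L^2$ to $\sum_kp_k\chi_{P_k}$, uniformly in $g$ and $\lambda\in\Lambda$.*

*Proof.* Choose unions of disjoint closed cubes with $|F_k\triangle P_k|\le\delta$, and apply Lemma 1. Let $\varphi_k$ be continuous, equal to one on $D_k$, zero on the other compartments, and harmonic in the barriers. Then $\sum_k\varphi_k=1$ and $\|\varphi_k-\chi_{P_k}\|_2\le C\sqrt\delta$.

On $S_k$, set $\kappa=g_k/\int_{S_k}|\nabla\varphi_k|^2$. With $\Psi$ fixed, this value is at least $\tau/C_\Psi$. Poincaré's inequality across a shell of width $\tau$ gives $\|w\|_2^2\le C_\Psi\tau\,\mathcal E(w)$ for $w\in H_0^1(\bigcup S_k)$. Fix $\tau$ with $C_\Psi\tau\le\delta$.

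Let $\kappa$ be a constant on the compartments, and send this constant to infinity. By weak compactness in $H^1$, the solutions converge in $L^2$ to the solution $v$ of the same variational problem among functions constant on each compartment. Write $v=\sum_k\tilde p_k\varphi_k+w$, with $w\in H_0^1(\bigcup S_k)$. Harmonicity gives

$$
\mathcal E(v)=\sum_kg_k|\tilde p_{k+1}-\tilde p_k|^2+\mathcal E(w).
$$

As $v$ has mean zero, $\|v\|_2^2\le\|v-\tilde p_1\|_2^2\le C\mathcal E(v)$, with $C$ independent of $\delta$. Together with $\mathcal E(v)\le\|c\|_2\|v\|_2$, this bounds $\tilde p$ and gives $\|w\|_2\le C\sqrt\delta$. Testing with the $\varphi_k$ shows that $\tilde p$ satisfies (15) up to $O(\sqrt\delta)$. Hence $\tilde p-p=O(\sqrt\delta)$.

Finally, fix a large value on the compartments, and replace the indicators of the compartments and barriers by a smooth partition of unity approximating them. The continuity property of Appendix B applies. Both limiting steps also hold along convergent sequences of $g$, so they are uniform in $g$. ∎

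### C.2 Placement of the zeros

Let $f_1,\dots,f_J$ be a basis of $\operatorname{span}\{\mathcal B_j-|V|^{-1}\}$. Each $f_j$ is constant outside the wells, where $c$ takes both signs. Thus $1,c,f_1,\dots,f_J$ are linearly independent. It suffices to achieve $\int f_jv=0$ for all $j$ and all $\lambda\in\Lambda$.

We may keep only one member of each conjugate pair in $\Lambda$. For $a>0$, let $\Phi(a)\in\mathbb R^L$ list the real parts of $(\lambda+a)^{-1}$, $\lambda\in\Lambda$, and the imaginary parts for nonreal $\lambda$. Rational functions with distinct poles are linearly independent. Hence there are $a_1^0,\dots,a_L^0>0$ such that the vectors $\Phi'(a_l^0)$ form a basis.

Put $N=4JL$. For small $\varepsilon>0$, there are real functions $\psi_j^\pm$ with

$$
|\psi_j^\pm|\le1/N,\qquad\int\psi_j^\pm=0,\qquad\int c\psi_j^\pm=\varepsilon,\qquad\int f_i\psi_j^\pm=\pm\varepsilon\delta_{ij}.
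$$

For each index $(j,l,\pm)$, take the pair of densities $1/N+\psi_j^\pm$ and $1/N-\psi_j^\pm$. These $N$ densities are nonnegative and sum to one.

The Dvoretzky–Wald–Wolfowitz theorem [15] states that such densities can be replaced by the indicators of a measurable partition, preserving their integrals against finitely many integrable functions. Apply it to $1,c,f_1,\dots,f_J$, and order the resulting sets pair by pair.

Give each pair the internal conductance $|V|a/(2N)$. Here $a=a_{jl}$ is a free parameter for $(j,l,+)$, and $a=a_l^0$ for $(j,l,-)$. Join consecutive pairs by a conductance $t>0$.

For $\lambda\ne0$, as $t\to0$, the two values of $p$ in a pair tend to $\pm\varepsilon N/(|V|(\lambda+a))$. Therefore

$$
\sum_kp_k\int_{P_k}f_j\ \longrightarrow\ \frac{2\varepsilon^2N}{|V|}\sum_{l=1}^L\Big(\frac1{\lambda+a_{jl}}-\frac1{\lambda+a_l^0}\Big), \tag{16}
$$

locally uniformly in the parameters. For $\lambda=0$, the formula is exact for every $t$, because $c$ and $f_j$ have zero integral over each pair and the links carry no flux.

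The right-hand sides of (16) define a map between open subsets of $\mathbb R^{JL}$. At $a_{jl}=a_l^0$, it vanishes and has invertible derivative. It therefore has nonzero Brouwer degree on a small ball about that point.

Take $t$ small and apply Lemma 3 on this closed ball. The actual integrals $\int f_jv$ define a continuous map uniformly close to (16), so they vanish simultaneously at some parameter value. ∎

## Appendix D Proof of Theorem 4

Suppose (3) holds with $\operatorname{Re}\lambda\ge0$. Let $U_i$ be the spherical mean of $u$ in $E_i$, and let $U_i^\partial$ be its boundary value. Test (3) with

$$
\varphi=u-\sum_i\chi_{E_i}(U_i-U_i^\partial)\in H^1(V).
$$

Radial symmetry and $\int_{E_i}u=0$ give

$$
\lambda X+\mathcal E(\varphi)=\sum_iq_i\overline{U_i^\partial},\qquad X=\int_{V\setminus\bigcup E_i}|u|^2+\sum_i\int_{E_i}|u-U_i|^2 . \tag{17}
$$

Fix one region and drop its index. Use the enclosed volume $\xi=|B_r|\in(0,e)$ as radial coordinate, where $e=|E|$, and let $w$ be the volume of the well. The outward flux $J(\xi)=\int_{B_r}(q\mathcal B-\lambda u)$ satisfies

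$$
J=-\kappa|\partial B_r|^2U',\qquad J'=\frac qw\chi_{(0,w)}-\lambda U,\qquad J(0)=0,\quad J(e)=q .
$$

On $(0,w)$ and on $(w,e)$, we have $\operatorname{Re}(J''\bar J)\ge0$. So $|J|$ is convex on each of these intervals.

We claim that $\operatorname{Re}(J'(e)\bar q)\ge0$. Otherwise, convexity gives $|J(w)|>|q|$ and $|J|'(w+)<0$. Since $J'$ jumps by $-q/w$ at $w$, it follows that $|J|'(w-)<|q|/w$. Convexity on $(0,w)$ then gives $|J(w)|<|q|$, a contradiction.

Thus $\operatorname{Re}(\lambda U_i^\partial\bar q_i)\le0$ for every $i$. Multiplying (17) by $\bar\lambda$ and taking real parts yields

$$
|\lambda|^2X+(\operatorname{Re}\lambda)\,\mathcal E(\varphi)\le0 .
$$

If $\lambda\ne0$, then $u=0$ outside the regions. Test (3) with a cut-off equal to one on $E_i$ and zero on the other regions. This gives $q_i=\lambda\int_{E_i}u=0$.

If $\lambda=0$, take $u$ and $q$ real. Whenever $q_i\ne0$, the function $q_iU_i$ is strictly decreasing and has mean zero, so $q_iU_i^\partial<0$. Equation (17) again forces $q=0$.

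Both cases contradict (3). ∎
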